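# Log-Concave Optimal Transport: Hardness and the Exceptional Role of the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of a convex body is #P-hard to compute, but randomized algorithms approximate it in time polynomial in the dimension and the inverse accuracy. Optimal transport inherits the hardness of volume computation, and one may hope that it also inherits the approximation algorithms. We prove that it does not. Let $p\in[1,\infty)$ differ from $2$, and let $\varepsilon$ be smaller than a fixed inverse power of the dimension $d$. Then estimating the $p$-Wasserstein distance between the standard Gaussian measure and a log-concave measure to accuracy $\varepsilon$ requires $\varepsilon^{-\Omega(d)}$ queries. This holds for adaptive randomized algorithms that may draw samples and evaluate the density with all its derivatives, even if the density is within a factor $1\pm\varepsilon^{0.99}$ of the Gaussian one. The bound extends to convex bodies and to sampling from near-optimal transportation plans. For these almost Gaussian measures we classify all costs $\|x-x'\|_r^p$ with $p,r\in[1,\infty)$. The squared Euclidean distance needs $O(\varepsilon^{-2})$ queries in any dimension. Every other cost needs $\varepsilon^{-\Theta(d)}$ queries, so that discretization on a grid is optimal up to the constant in the exponent.

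## 1. Introduction

Optimal transport compares two probability measures through the least cost of rearranging one into the other (Villani, 2008). If both measures are given as lists of atoms, this is a linear program of polynomial size. In statistics and machine learning, however, measures are often specified by densities in a high dimension $d$. Discretizing them to accuracy $\varepsilon$ produces exponentially many atoms, and it is a basic question whether this expense can be avoided.

Taşkesen, Shafieezadeh-Abadeh and Kuhn (2023) proved that computing the Wasserstein distance between the Lebesgue measure on a cube and a two-point measure is #P-hard. Taşkesen, Shafieezadeh-Abadeh, Kuhn and Natarajan (2023) proved a discrete counterpart. The first reduction starts from the volume of a knapsack polytope (Dyer and Frieze, 1988) and needs exponentially small tolerances. At moderate accuracy, such semi-discrete problems yield to stochastic gradient methods (Genevay et al., 2016). Their hardness is therefore that of high-precision integration.

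For convex bodies and log-concave densities, integration and sampling become easy once randomization and inverse-polynomial errors are allowed (Dyer, Frieze and Kannan, 1991; Lovász and Vempala, 2006). This leads to the question studied here. *Is transporting log-concave measures harder than integrating them?*

To our knowledge, the existing literature does not answer it. Niles-Weed and Rigollet (2022) prove exponential lower bounds for algorithms that see samples or statistical queries, but these algorithms cannot evaluate densities. The NP-hardness theorem of Altschuler and Boix-Adserà (2022) concerns barycenters of many discrete measures. On the positive side, Vacher et al. (2021) obtain dimension-free exponents for the quadratic cost when the smoothness grows with $d$. Beigi et al. (2025) ask when a transport map of small or optimal cost can be evaluated in time polynomial in $d$, and they attain the cost of the Knothe–Rosenblatt map for product sources.

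The closest work in technique is that of Behnezhad, Roghani and Rubinstein (2023). They prove that estimating the maximum matching size of a graph of degree $\Delta$, up to an $\varepsilon$ fraction of the vertices, needs $\Delta^{\Omega(1/\varepsilon)}$ queries. We borrow their strategy of planting a hierarchy of hidden vertex types in a random graph and reducing the problem to a game on trees. Two obstacles prevent a direct reduction from matching. First, a log-concave measure has convex support, so a graph cannot be encoded in its support. Second, for $p>1$ the transport problem between nearby smooth measures is essentially a strictly convex flow problem. For $p=2$ random walks solve that problem, and so a hard instance must exploit any departure of $p$ from $2$, in either direction.

Our contributions are as follows.

i. We determine the randomized query complexity of optimal transport between almost Gaussian log-concave measures, up to the constant in the exponent. It is $\varepsilon^{-\Theta(d)}$ for every cost $\|x-x'\|_r^p$ with $p,r\in[1,\infty)$ except the squared Euclidean distance.

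ii. We deduce that for $p\ne2$ the Dyer–Frieze–Kannan theorem has no analogue for the $p$-Wasserstein distance between convex bodies. Sampling from a near-optimal plan is equally hard, whatever regularization is used to define it.

iii. We construct two Markov chains whose $p$-norm flow costs differ greatly for $p\neq2$, but which cannot be distinguished without exponentially many observations. We then show how a tiny smooth perturbation of a Gaussian density can simulate the associated flow networks.

The lower bounds are unconditional and concern the oracle model. We do not settle the complexity of the squared Euclidean cost for arbitrary log-concave measures.

Section 2 states the results and proves the upper bounds. Section 3 constructs the Markov chains, and Section 4 hides them in a random graph. Section 5 embeds this graph in Euclidean space, and Section 6 completes the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm, the associated operator norm, cardinality and volume. The largest of the suprema of $|g|$, $|\nabla g|$ and $|\nabla^2g|$ is denoted by $\|g\|_{C^2}$. Measures are identified with their densities, and $\gamma$ is the standard Gaussian measure. The exponent $q$ satisfies $1/p+1/q=1$, with $1/q=0$ if $p=1$.

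## 2. Hardness of Approximating Optimal Transport Distances

Given a norm $\|\cdot\|$ on $\mathbb R^d$, the $p$-Wasserstein distance $W_p(\mu,\nu)$ is the minimum of $(\mathbb E\|x-x'\|^p)^{1/p}$ over all couplings $(x,x')$ of $\mu$ and $\nu$. Let $\mathcal G(d,a)$ be the family of probability measures
$$\nu=(1+g)\gamma,\qquad g\in C^\infty(\mathbb R^d),\qquad \|g\|_{C^2}\le a .$$
If $a\le1/4$, the eigenvalues of $-\nabla^2\log\nu$ lie in $[1-2a,1+2a]$. These measures are thus strongly log-concave and almost perfectly conditioned.

A *query* returns either an independent sample from $\nu$, or the density of $\nu$ and all its derivatives at a chosen point. Fix $\beta\in(0,1/3]$. Let $\operatorname{comp}(d,\varepsilon)$ be the least number of queries with which a randomized algorithm can estimate $W_p(\gamma,\nu)$ to within $\varepsilon$, with probability at least $2/3$, for every $\nu\in\mathcal G(d,\varepsilon^{1-\beta})$. Queries may be adaptive, and computation is free.

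**Theorem 2.1 (Complexity dichotomy).** Let $p,r\in[1,\infty)$ and let $\|\cdot\|$ be the $\ell_r$-norm. There are $c,C>0$, depending only on $p,r,\beta$, such that the following hold for all $d\ge4$ and $0<\varepsilon\le d^{-C}$.

(i) If $p=r=2$, then $\operatorname{comp}(d,\varepsilon)\le C\varepsilon^{-2}$.

(ii) In all other cases, $\varepsilon^{-cd}\le\operatorname{comp}(d,\varepsilon)\le\varepsilon^{-Cd}$.

If $p\ne2$, then (ii) holds for every norm with $d^{-1/2}|\cdot|\le\|\cdot\|\le d^{1/2}|\cdot|$, including the $\ell_\infty$-norm.

The constants may change in the following corollaries.

**Corollary 2.2 (Convex bodies).** Let $p\ne2$, $d\ge3$ and $\varepsilon\le d^{-C}$, and use the Euclidean norm. Consider convex bodies $K,K'\subseteq[0,1]^{d+1}$ that contain $[0,1]^d\times[0,\varepsilon/2]$. Estimating the $p$-Wasserstein distance between their uniform measures to within $\varepsilon$, with probability $2/3$, requires $\varepsilon^{-cd}$ membership queries, even if $K$ is known.

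**Corollary 2.3 (Transportation plans).** In the setting of Theorem 2.1(ii), let $d\ge C$. Suppose that for every $\nu\in\mathcal G(d,\varepsilon^{1-\beta})$ an algorithm samples, up to total variation error $\varepsilon^C$, from a coupling of $\gamma$ and $\nu$ with $(\mathbb E\|x-x'\|^p)^{1/p}\le W_p(\gamma,\nu)+\varepsilon/2$. Then it needs $\varepsilon^{-cd}$ queries.

We use the following classical construction (Dacorogna and Moser, 1990; Benamou and Brenier, 2000). Suppose that $\nu-\mu=-\operatorname{div}\mathbf j$, and set $\mu_t=(1-t)\mu+t\nu$. If the velocity $\mathbf j/\mu_t$ is bounded and Lipschitz, then its flow couples $\mu$ and $\nu$ with
$$\mathbb E\|x-x'\|^p\le\int_0^1\!\!\int\|\mathbf j\|^p\mu_t^{1-p}\,dx\,dt.\tag{1}$$
The upper bounds in Theorem 2.1 are routine. Assertion (i) rests on the known linearization of $W_2$; see Peyre (2018).

*Proof of the upper bounds in Theorem 2.1.* For (i), put $a=\varepsilon^{1-\beta}$, let $(\mathcal P_t)$ be the Ornstein–Uhlenbeck semigroup, and set $\psi=\int_0^\infty\mathcal P_tg\,dt$. Then $-\operatorname{div}(\gamma\nabla\psi)=g\gamma$, $|\nabla\psi|\le a$ and $|\nabla^2\psi|\le a/2$. Define $V\in[0,a]$ by
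$$V^2=\int|\nabla\psi|^2d\gamma=\int\psi\,d(\nu-\gamma)=\int_0^\infty\!\!\int g\,\mathcal P_tg\,d\gamma\,dt .$$
By (1), $W_2^2\le V^2/(1-a)$. Taylor expansion along an optimal coupling gives $V^2\le VW_2+aW_2^2/4$. Hence $|W_2-V|\le a^2\le\varepsilon/2$.

The inner integral above is at most $a^2e^{-t}$. It is also the expectation of a product of two values of $g$ at correlated Gaussian points. Truncating at $T=\log(8a^2/\varepsilon^2)$, Monte Carlo integration estimates $V^2$ to within $\varepsilon^2/4$ using $O(T^2a^4/\varepsilon^4)=O(\varepsilon^{-2})$ queries.

For (ii), query a grid of mesh $1/L$ in $[-L,L]^d$. Two members $\nu,\nu'$ of the class that agree on the grid satisfy $|g-g'|\le2\sqrt d/L$ on this cube. By Villani (2008, Theorem 6.15),
$$W_p(\nu,\nu')^p\le2^{p-1}\int\|x\|^p|g-g'|\,d\gamma .$$
This is at most $\varepsilon^p$ when $L$ is a suitable power of $d/\varepsilon$. It thus suffices to output $W_p(\gamma,\nu')$ for any $\nu'$ consistent with the answers. ∎

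**Conventions for the lower bound.** Until further notice we fix $p\ne2$, a dimension $d=n+2\ge3$ and an integer $m\ge d$ that exceeds a large constant depending on $p$. The letter $C$ denotes constants depending only on $p$, and "poly" denotes a quantity bounded by $m^C$. We choose parameters successively, each between $m^{-C}$ and $m^C$. A bound "poly" never depends on a parameter that has not yet been fixed.

The norm is assumed to satisfy the last condition of Theorem 2.1. After a rotation, the last coordinate vector $\mathbf e$ maximizes $\|\cdot\|$ on the Euclidean sphere if $p<2$, and minimizes it if $p>2$. Rescaling the norm by a factor between $d^{-1/2}$ and $d^{1/2}$, we may assume that $\|\mathbf e\|=1$. The norm and its dual $\|\cdot\|_*$ then satisfy
$$\|\cdot\|\le d|\cdot|,\qquad\|\cdot\|_*\le d|\cdot|,\qquad \|\cdot\|\le|\cdot|\ \text{ if }p<2,\qquad \|\cdot\|_*\le|\cdot|\ \text{ if }p>2.\tag{2}$$
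Moreover, $\|\mathbf e\|_*=1$. This is immediate for $p>2$. For $p<2$, a norming functional of $\mathbf e$ has Euclidean norm at most $1$ and must therefore equal $\mathbf e$.

We write $H$ for the convex conjugate of $\|\cdot\|^p/p$. Thus $H=\|\cdot\|_*^q/q$ if $p>1$. If $p=1$, then $H$ vanishes on the dual unit ball and is infinite elsewhere.

## 3. Two Indistinguishable Markov Chains

Rare large steps and frequent small steps can have equal second moments but very different $q$-th moments. The flow of information through our chains is governed by second moments, whereas the transportation cost is governed by $q$-th moments. Set $S=m^{\lceil7/|1-2/p|\rceil}$ and
$$(R,\alpha)=\begin{cases}(1,S^2)&\text{if }p>2,\\(S,S^{-2})&\text{if }p<2,\end{cases}\qquad\ell=3m^3R\sqrt\alpha+1 .$$

### 3.1. Construction and Flow Costs

There are $n+1$ depots, and shuttle $j\in[n]$ travels between depots $j$ and $j+1$. A state $z\in Z$ lists the depot contents $b_1,\dots,b_{n+1}\in\{0,\dots,R\}$, the shuttle cargoes $c_1,\dots,c_n\in\{0,\dots,R\}$ and the shuttle positions $k_1,\dots,k_n\in[\ell]$. There are four *moves of level* $j\in[n]$.

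- $\mathsf L_j$ decreases $k_j$ by one if $k_j>1$, and otherwise swaps $c_j$ with $b_j$.
- $\mathsf R_j$ increases $k_j$ by one if $k_j<\ell$, and otherwise swaps $c_j$ with $b_{j+1}$.
- $\uparrow_j$ replaces $c_j$ with $\min\{c_j+1,R\}$.
- $\downarrow_j$ replaces $c_j$ with $\max\{c_j-1,0\}$.

There is also one *terminal move*, of level $n+1$. In the **cheap case** it replaces $b_{n+1}$ with $R-b_{n+1}$. In the **expensive case** it does nothing. This is the only difference between the cases, and all parameters below are common to both.

Give the arrow moves weight $1$ and all other moves weight $\alpha$. The total weight is $\Sigma=(2n+1)\alpha+2n$. One step of the chain applies a move drawn in proportion to its weight. The transition matrix $P$ is symmetric, and so the uniform distribution on $Z$ is stationary. The *label* of a state is $f(z)=b_1-R/2$. Define
$$\mathsf I_\infty=\ell R\Sigma/\alpha,\qquad \mathsf I=\mathsf I_\infty(3n\alpha/\Sigma)^{1/p},\qquad\mathsf U=(3n/\Sigma)^{1/q}.$$
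The assumption $p\ne2$ gives the key inequality
$$\mathsf I\,\mathsf U=3n\ell R\alpha^{-1/q}\le12m^4R^2\alpha^{1/p-1/2}=12m^4R^2S^{-|1-2/p|}\le12R^2/m^3.\tag{3}$$

**Lemma 3.1 (Flow and potential).** Let $z$ be uniform on $Z$ and $z'\sim P(z,\cdot)$.

(i) In the cheap case there is an antisymmetric function $I:Z^2\to\mathbb R$ with $|I|\le\mathsf I_\infty$, $\mathbb E[I(z,z')\mid z]=f(z)$ and $\mathbb E|I(z,z')|^p\le\mathsf I^p$.

(ii) In the expensive case there is $u:Z\to\mathbb R$ with $|u|\le2nR$ and $\mathbb E[f(z)u(z)]\ge R^2/12$. The difference $|u(z)-u(z')|$ is at most $1$, and it is nonzero with probability at most $3n/\Sigma$.

*Proof.* For (i), put $\iota_j(k)=\ell c_j-(\ell-k)b_j-kb_{j+1}$. Assign the current $\iota_j(k_j)$ to $\mathsf R_j$, the current $-\iota_j(k_j-1)$ to $\mathsf L_j$, the current $b_{n+1}-R/2$ to the terminal move, and zero to the arrow moves. These currents have magnitude at most $\ell R$.

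Since $\iota_j(0)=\ell(c_j-b_j)$ and $\iota_j(\ell)=\ell(c_j-b_{j+1})$, every current changes sign when its transition is reversed. It vanishes if the move leaves the state unchanged. The currents of level $j\le n$ add up to $b_j-b_{j+1}$, and so all currents add up to $f(z)$.

Each possible transition between distinct states arises from exactly one move. Let $I$ be $\Sigma/\alpha$ times its current, and set $I=0$ on all other pairs. The claims follow because the moves of weight $\alpha$ have total probability at most $3n\alpha/\Sigma$.

For (ii), take $u=\sum_j(b_j-R/2)+\sum_j(c_j-R/2)$. Only the arrow moves change $u$, and $\mathbb E[fu]=\operatorname{Var}(b_1)=R(R+2)/12$. ∎

### 3.2. Adaptive Exploration

In the *exploration game*, a player builds a rooted forest by adding one node per round. The new node is either a root with an independent uniform state, or a child of any existing node. The state of a child is obtained from that of its parent by an independent step of the chain. The player observes only the labels.

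**Lemma 3.2 (Indistinguishability).** For any strategy with $Q<m^n$ rounds, the laws of the observations in the two cases are within total variation distance $1/100$.

The proof traces values backwards until they coalesce, in the spirit of Propp and Wilson (1996).

*Proof.* We may assume that the strategy is deterministic. Call a word in the moves of level $j\le n$ *passing* if it has the following two properties:

- it contains at least $\ell-1$ more letters $\mathsf L_j$ than letters $\mathsf R_j$;
- its arrow letters, applied in order, define a nonconstant map on $\{0,\dots,R\}$.

*Step 1: Passing words are rare.* Consider a word of fixed length with independent letters, drawn in proportion to their weights. After $t$ letters, let $X_t$ be the excess of $\mathsf L_j$ over $\mathsf R_j$. Let $Y_t$ be the image of $R$ under the arrow letters, frozen upon reaching $0$. The arrow maps are monotone, so their composition is constant if $Y_t$ reaches $0$.

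Set $\theta=1/(3R\sqrt\alpha)\le1$. Each letter multiplies the conditional expectation of
$$e^{\theta X_t}\sin\frac{\pi Y_t}{2R+1}$$
by $\big(\alpha\cosh\theta+\cos\frac{\pi}{2R+1}\big)/(\alpha+1)$. This includes the boundary $Y_t=R$, because the sine takes the same value at $R$ and $R+1$. The factor is at most $1$, since
$$\alpha(\cosh\theta-1)\le\frac1{9R^2}\le1-\cos\frac\pi{2R+1}.$$
For a passing word the final value is at least $e^{m^3}/(2R)$. By Markov's inequality, the word is passing with probability at most $2Re^{-m^3}$.

*Step 2: Revealing the moves gradually.* Run the game in the expensive case. A referee sees the root states and maintains edge sets $E_1\supseteq\dots\supseteq E_{n+1}$. With any edge, each set contains all edges above it, that is, towards the root. For an edge in $E_j$, the referee has learned whether its move has level at most $j$, and if so which move it is. Nothing else is revealed.

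A *$j$-crossing* is a downward path in $E_j$ whose level-$j$ moves form a passing word. Every new edge is added to $E_1$ and forms a *piece* of $E_1$. The referee then repeats the following operation for as long as possible. Choose, by a fixed rule, some $j\le n$ and a $j$-crossing that has no edge in $E_{j+1}$. Add to $E_{j+1}$ all missing edges between the root and the lower end of this crossing. These edges form a downward path, which we call a *piece* of $E_{j+1}$.

We claim that the revealed information then determines every label. Starting at a node, trace the content of depot $1$ towards the root, following it through the swaps. Stop when the composition of the maps applied to it becomes constant, or when the root is reached. Each position $k_j$ depends only on the root state and on the moves of level $j$. Hence, if the traced content is in depot $j$ or shuttle $j$, the next edge can be processed provided that it belongs to $E_j$.

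We show by induction on $j$ that, once the trace has entered depot $j$, all remaining edges belong to $E_j$. This is clear for $j=1$. Suppose that the trace enters depot $j+1$ for the first time. It does so from shuttle $j$, through a swap at which $k_j=\ell$. It last entered that shuttle from depot $j$, through a swap further down at which $k_j=1$.

The path strictly between these two swaps lies in $E_j$ and contains no swap of level $j$. Its excess of $\mathsf L_j$ over $\mathsf R_j$ is therefore $\ell-1$. Its arrow letters of level $j$ define a nonconstant map, because the trace has not stopped. The path is thus a $j$-crossing, and so it has an edge in $E_{j+1}$. All edges above it then belong to $E_{j+1}$, which proves the claim.

In particular, if $E_{n+1}$ stays empty, then no trace enters depot $n+1$. The same root states and moves then produce the same observations in the cheap case.

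*Step 3: Counting pieces.* By Step 2, all decisions of the player and the referee depend only on revealed information. Given that information, the moves on different edges are independent, and each is conditioned only on what has been revealed about it. We may therefore sample in advance, for each $j\le n$, a $Q\times Q$ array of independent level-$j$ letters. Whenever an edge on the $i$-th piece of $E_j$, read downwards, turns out to have level $j$, we take its move to be the next letter of row $i$.

Consider the concatenations of at most $m$ contiguous subwords from distinct rows of one array. There are at most $nmQ^{3m}$ of them, and each has independent letters. By Step 1, the probability that any of them is passing is at most
$$nm\cdot m^{3nm}\cdot2Re^{-m^3}\le1/100 .$$

Outside this event, every $j$-crossing meets more than $m$ pieces of $E_j$. A downward path can pass from one piece to another only at the top edge of the latter. Each crossing therefore contains the top edges of at least $m$ pieces. The crossings that create the pieces of $E_{j+1}$ are edge-disjoint, so $E_{j+1}$ has at most $1/m$ times as many pieces as $E_j$. Hence $E_{n+1}$ has at most $Q/m^n<1$ pieces and is empty. ∎

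## 4. Random Networks with Hidden States

We now hide the chain in a sparse random graph. Set
$$\Delta=\Big\lceil\Big(\frac{nR\,\mathsf I_\infty}{\mathsf I\,\mathsf U}\Big)^{4p}\Big\rceil,\qquad M=m^3\Delta\ell(R+1)^3,\qquad\Lambda=4nM\Delta^2 .$$
The vertex set is $[M]^n$. Its size $N=M^n$ satisfies $N\ge m^{3n}\Delta|Z|$. Put $\vartheta=\Delta/(N\Lambda)$ and $\kappa=|Z|P$. The kernel $\kappa$ is symmetric, is bounded by $|Z|$, and has average $1$ in each argument.

Each vertex $v$ receives an independent uniform state $z_v$. A *candidate* is a triple $e=(v,w,\lambda)$ with $v\ne w$ and a *lane* $\lambda\in[\Lambda]$. Given the states, each candidate is independently an *arc* from $v$ to $w$ with probability $\vartheta\kappa_e$, where $\kappa_e=\kappa(z_v,z_w)$.

In Section 5 we route each arc by correcting one coordinate at a time, as in Valiant and Brebner (1981). Accordingly, the *slots* of $e$ are
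$$(i;\,w_1,\dots,w_{i-1};\,v_{i+1},\dots,v_n;\,\lambda),\qquad i\in[n].$$
Each slot belongs to at most $MN$ candidates. An arc is *kept* if it shares no slot with another arc, and $\mathcal A$ denotes the set of kept arcs. A *graph query* returns either the label of a given vertex, or all arcs with a given slot together with the labels of their endpoints.

**Lemma 4.1 (Graph queries).** For any algorithm with at most $Q_0=m^n/1000$ graph queries, the laws of the transcripts in the two cases are within total variation distance $1/10$.

*Proof.* Fix the random choices of the algorithm. We compare each case with a simulation through a one-sided likelihood bound, as in Patarin (2008).

To answer a slot query, the simulation inspects its previously uninspected candidates one at a time. It declares each to be an arc independently with probability $\vartheta$. Labels come from the exploration game, according to the following rules.

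- An unseen vertex whose label is requested becomes a root.
- If a new arc has exactly one seen endpoint, the other endpoint becomes its child.
- If a new arc has no seen endpoint, its endpoints become a root and its child.

The simulation aborts if a new arc has two seen endpoints, or if more than $100Q_0$ arcs are found. It therefore sees at most $201Q_0<m^n$ vertices. As $MN\vartheta\le1$, it aborts with probability at most $1/100+m^{2n}\Lambda\vartheta\le0.02$. By Lemma 3.2, the simulations of the two cases are within distance $0.01$.

Fix a transcript without abort. Let $U$ be its set of seen vertices, $\mathcal F$ its arcs, and $\mathcal F'$ its rejected candidates. Let $\chi$ be the indicator that the states $(z_v)_{v\in U}$ have the recorded labels. Since $\mathcal F$ is a forest, the simulated and the true probability of the transcript are, respectively,
$$\vartheta^{|\mathcal F|}(1-\vartheta)^{|\mathcal F'|}\,\mathbb E\Big[\chi\prod_{e\in\mathcal F}\kappa_e\Big]\qquad\text{and}\qquad\vartheta^{|\mathcal F|}\,\mathbb E\Big[\chi\prod_{e\in\mathcal F}\kappa_e\prod_{e\in\mathcal F'}(1-\vartheta\kappa_e)\Big].$$

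Condition on the states in $U$. Each $\kappa_e$ has conditional mean $1$ unless both endpoints of $e$ lie in $U$. Thus $\sum_{\mathcal F'}\vartheta\kappa_e$ has conditional mean at most
$$\vartheta|\mathcal F'|+\vartheta\Lambda|U|^2|Z|\le\vartheta|\mathcal F'|+m^{-n}.$$
We also have $\vartheta\kappa_e\le m^{-3n}$ and $\vartheta|\mathcal F'|\le Q_0$. By the bound $\log(1-x)\ge-x-x^2$ and Jensen's inequality, the product over $\mathcal F'$ has conditional mean at least
$$\exp\!\big(-(1+m^{-3n})(\vartheta|\mathcal F'|+m^{-n})\big)\ge0.99\,(1-\vartheta)^{|\mathcal F'|}.$$
Each case is therefore within distance $0.03$ of its simulation. The triangle inequality completes the proof. ∎

Next we transfer Lemma 3.1 to the graph. Write $f_v=2\Delta f(z_v)$, $u_v=u(z_v)$ and $I_e=I(z_v,z_w)$, and define the residual
$$\operatorname{res}_v=f_v-\sum_{e\in\mathcal A\text{ leaving }v}I_e+\sum_{e\in\mathcal A\text{ entering }v}I_e .$$

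**Lemma 4.2 (Network estimates).** With probability at least $0.98$, the following hold.

(i) In the cheap case, $\|(I_e)\|_{\ell_p(\mathcal A)}\le C(N\Delta)^{1/p}\mathsf I$ and $\|(\operatorname{res}_v)\|_{\ell_p}\le CN^{1/p}\Delta\,\mathsf I\,\mathsf U/(nR)$.

(ii) In the expensive case, $\|(u_v-u_w)\|_{\ell_q(\mathcal A)}\le C(N\Delta)^{1/q}\mathsf U$ and $\sum_vf_vu_v\ge N\Delta R^2/12$.

*Proof.* The first bound in each assertion follows from Lemma 3.1 and Markov's inequality, and for $q=\infty$ the one in (ii) always holds. The second bound in (ii) follows from Chebyshev's inequality, because $|fu|\le nR^2$ and $N\ge m^3$.

It remains to bound the residuals. Fix $v$, and let $X_w$ count the arcs between $v$ and $w$ in either direction. Given $z_v$, the pairs $(z_w,X_w)$ with $w\ne v$ are independent. Given $z_w$ as well, $X_w$ is binomial with mean $2\Delta\kappa(z_v,z_w)/N\le1$. Consequently,
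$$\mathbb E[X_wI(z_v,z_w)\mid z_v]=\frac{f_v}N,\qquad\mathbb E[X_w^2\mid z_v]\le\frac{4\Delta}N,\qquad\mathbb E[e^{X_w/\Delta}\mid z_v]\le1+\frac8N .$$
The first two relations give $\mathbb E|f_v-\sum_wX_wI(z_v,z_w)|\le C\mathsf I_\infty\sqrt\Delta$.

Distinct candidates in the same lane satisfy $\mathbb E[\kappa_e\kappa_{e'}]=1$, unless one is the reversal of the other, in which case the expectation is at most $|Z|$. The expected number of arcs at $v$ that are not kept is thus at most $2\Delta\vartheta(nMN+|Z|)\le1$. By the antisymmetry of $I$, we obtain $\mathbb E|\operatorname{res}_v|\le C\mathsf I_\infty\sqrt\Delta$.

Moreover, $|\operatorname{res}_v|\le\mathsf I_\infty(2\Delta+\sum_wX_w)$. The third relation therefore gives $\mathbb E|\operatorname{res}_v|^{2p-1}\le C(\mathsf I_\infty\Delta)^{2p-1}$. By the Cauchy–Schwarz inequality, $\mathbb E|\operatorname{res}_v|^p\le C\mathsf I_\infty^p\Delta^{p-1/4}$. The choice of $\Delta$ and Markov's inequality yield the claim. ∎

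## 5. Euclidean Realization of the Network

We first lay out the network as a system of tubes. We then add an oscillating background flow that forces the surrounding space to behave like this network.

### 5.1. Layout

Write points as $(y,s,t)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and call $t$ the height. Distances in this subsection refer to the maximum norm. The *tube* of a path $\Gamma$ is $\Gamma+[0,1]^d$. For lengths $\rho,\rho_0>0$ to be chosen below, put
$$\hat v=(1+1/n)v,\qquad M'=(1+1/n)M+1,\qquad o_v=(\hat v,0,0),\qquad o_v'=(\hat v,0,-\rho_0-3).$$
The set $\mathcal N$ is the union of the following components.

- The *plate* is the box $[1,M']^n\times[0,1]\times[-\rho_0-3,-\rho_0-2]$.
- The *drain* of $v$ is the tube of the segment from $o_v$ to $o'_v$.
- The *hub* of $v$ is the tube of the segment from $o_v$ to $(\hat v,4\Lambda+2,0)$.
- The *wire* of $(v,w,\lambda)\in\mathcal A$ is the tube of the following path. Its *rising part* starts at $(\hat v,4\lambda,0)$ and climbs to height $\rho+2n+3$. At height $\rho+2i+1$, for each $i\in[n]$, it pauses to move $y_i$ from $\hat v_i$ to $\hat w_i$. At the top the path moves $s$ to $4\lambda+2$, and it then descends to height $0$.

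Define the *resistive zone* $\mathcal Z$ and a bounding box $\mathcal C_0$ by
$$\mathcal Z=\{-\rho_0-1<t<-1\}\cup\{2<t<\rho+2\},$$
$$\mathcal C_0=[0,M'+1]^n\times[-1,4\Lambda+4]\times[-\rho_0-4,\rho+2n+5].$$
As $(M'+1)^n\le CN$, we have $|\mathcal C_0\setminus\mathcal Z|\le N\operatorname{poly}$.

The *$i$-th strip* of an arc consists of all $y$ with $y_k\in\hat w_k+[0,1]$ for $k<i$ and $y_k\in\hat v_k+[0,1]$ for $k>i$. A slot thus specifies a strip and a lane. Distinct $i$-th strips are at distance at least $1/n$.

Let $T_i=(\rho+2i,\rho+2i+3)$, with $T_1$ extended to $-\infty$ and $T_n$ to $+\infty$. Two heights that differ by less than $1$ lie in a common $T_i$. At heights in $T_i$, the rising part of a wire lies over its $i$-th strip. The rest of the wire lies over its $n$-th strip. Kept arcs in the same lane share no strip. Different lanes, and also rising and descending parts, are separated by distance $1$ in the coordinate $s$. It follows that distinct wires are at distance at least $1/n$. The only components closer than $1/n$ are a drain and the plate, a hub and its drain, and a hub and the corresponding end of an incident wire.

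For an axis-parallel polygonal path $\Gamma$ from $a$ to $a'$, parametrized by arc length, set
$$J_\Gamma=-\int\dot\Gamma(\xi)\,\mathbb 1_{\Gamma(\xi)+[0,1]^d}\,d\xi .$$
This field is supported on the tube of $\Gamma$, and each segment contributes at most $1$ to $|J_\Gamma|$. In the sense of distributions, $-\operatorname{div}J_\Gamma=\mathbb 1_{a+[0,1]^d}-\mathbb 1_{a'+[0,1]^d}$. Finally, define
$$G_1=\sum_vf_vJ_{[o_v,o'_v]},\qquad F_1=-\operatorname{div}G_1,\qquad\Omega=\begin{cases}\mathcal C_0\setminus\mathcal N&\text{if }p>2,\\\mathcal N\setminus\mathcal Z&\text{if }p<2.\end{cases}$$
In Section 5.2, the set $\Omega$ will become an insulator if $p>2$ and a perfect conductor if $p<2$.

**Lemma 5.1 (Costs outside $\Omega$).** One can choose deterministic $\rho,\rho_0$ and $Y$, with $m^{-C}\le Y^p/|\mathcal C_0|\le m^C$, such that the following hold on the events of Lemma 4.2.

(i) In the cheap case there is a field $J_1$ supported on $\mathcal N$ with $|J_1|\le\operatorname{poly}$, $-\operatorname{div}J_1=F_1$ and $\int_{\Omega^c}\|J_1\|^p\le Y^p$.

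(ii) In the expensive case there is a Lipschitz function $\phi_1$ supported on $\mathcal C_0$, with $|\nabla\phi_1|\le\operatorname{poly}$ and $\nabla\phi_1=0$ almost everywhere on $\mathcal N\setminus\mathcal Z$, such that
$$\int F_1\phi_1\ge2Y^p\qquad\text{and}\qquad\int_{\Omega^c}H(\nabla\phi_1)\le Y^p/q .$$

*Proof.* Tie the two lengths together by $\rho_0=\rho\,\big(nR/(\Delta^{1/q}\mathsf U)\big)^p$.

For $e=(v,w,\lambda)\in\mathcal A$, let $\Gamma_e$ be the following closed path. It runs from $o_v$ through the hub of $v$, the wire and the hub of $w$ to $o_w$, and then down to $o'_w$. It reaches $o'_v$ inside the plate by undoing the $y$-moves of the wire in reverse order, and then returns to $o_v$. Set
$$J_1=G_1+\sum_{e\in\mathcal A}I_eJ_{\Gamma_e}.$$
Closed paths do not change the divergence. Each strip belongs to at most $\Lambda$ kept arcs, and so each vertex belongs to at most $2\Lambda$ of them. Hence $|J_1|\le Cn\Lambda\mathsf I_\infty$. The drain of $v$ carries the net current $\operatorname{res}_v$. By Lemma 4.2,
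$$\|J_1\|_{L^p(\mathcal Z)}=\Big(2\rho\sum_e|I_e|^p+\rho_0\sum_v|\operatorname{res}_v|^p\Big)^{1/p}\le C(\rho N\Delta)^{1/p}\mathsf I,\qquad\|J_1\|_{L^p(\mathcal Z^c)}\le N^{1/p}\operatorname{poly}.\tag{4}$$

For the potential, enlarge every component by $1/(4n)$. Define $\tilde u$ to be $0$ on the enlarged plate and $u_v$ on the enlarged hub of $v$. On each enlarged drain and rising part, interpolate between the values at its two ends, affinely in $t$ inside $\mathcal Z$ and constantly outside $\mathcal Z$. Here the rising part of $(v,w,\lambda)$ has end values $u_v$ and $u_w$. On the rest of that enlarged wire, set $\tilde u=u_w$. The separation of the components makes this definition consistent.

Let $\chi=\max\{0,1-4n\operatorname{dist}(\cdot,\mathcal N)\}$. The function $\chi\tilde u$ is Lipschitz, and $\int F_1\chi\tilde u=\sum_vf_vu_v$. An enlarged vertical tube has cross-section $(1+1/(2n))^{n+1}\le3$. Therefore,
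$$\|\chi\nabla\tilde u\|_{L^q}\le3\rho^{-1/p}\|(u_v-u_w)\|_{\ell_q(\mathcal A)}+6nR\rho_0^{-1/p}N^{1/q}\le C\rho^{-1/p}(N\Delta)^{1/q}\mathsf U.\tag{5}$$
The remaining part $\tilde u\nabla\chi$ of the gradient is bounded by $8n^2R$ and vanishes almost everywhere on $\mathcal N$.

If $p>2$, choose $\rho$ so large that the first bound in (4) dominates the second. The term $\tilde u\nabla\chi$ vanishes outside $\Omega$ in this case. If $p<2$, then $J_1$ vanishes on $\Omega^c\setminus\mathcal Z$, and $\|\tilde u\nabla\chi\|_{L^q}\le N^{1/q}\operatorname{poly}$ whenever $\rho,\rho_0\le1$. In this case choose $\rho$ so small that these conditions hold and the bound in (5) dominates.

For a suitable constant $C$, put
$$Y=Cd(\rho N\Delta)^{1/p}\mathsf I,\qquad Y'=Cd\rho^{-1/p}(N\Delta)^{1/q}\mathsf U .$$
By (2), assertion (i) holds, and the $L^q(\Omega^c)$-norm of $\|\nabla(\chi\tilde u)\|_*$ is at most $Y'$. Inequality (3) gives
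$$2YY'\le CN\Delta R^2/m\le\sum_vf_vu_v .$$
Thus $\phi_1=(Y^{p-1}/Y')\chi\tilde u$ satisfies (ii). The powers of $N$ cancel in the prefactor, which is therefore polynomially bounded. ∎

### 5.2. Insulators and Conductors from Oscillating Flows

Near a background flow of large magnitude $A$, the cost $|\cdot|^p$ has curvature of order $A^{p-2}$. This behavior is familiar from $p$-norm regression (Adil et al., 2019). An additional flow is thus very expensive if $p>2$ and almost free if $p<2$. To use this, we only need the inequality
$$\tfrac1k|a\mathbf n+\xi|^k\le\tfrac1ka^k+a^{k-1}\mathbf n\cdot\xi+\tfrac12a^{k-2}|\xi|^2\qquad(1\le k\le2,\ a>0,\ |\mathbf n|=1),\tag{6}$$
which follows from the concavity of $x\mapsto x^{k/2}$.

**Proposition 5.2 (A hard flow problem).** There are deterministic numbers $0<\mathcal E\le B\le\operatorname{poly}$ and a deterministic box $\mathcal C$ of diameter at most $B$ with the following property. The labeled graph determines a smooth function $F$, supported in the interior of $\mathcal C$, with $\int F=0$ and $\|F\|_{C^2}\le B$. Writing $\langle\cdot\rangle$ for the average over $\mathcal C$, we have:

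(i) The value and all derivatives of $F$ at a point can be computed with $d^2$ graph queries, by the same procedure in both cases.

(ii) In the cheap case, with probability at least $0.98$, there is a smooth field $J$ with $F=-\operatorname{div}J$, $|J|\le B$ and $\langle\|J\|^p/p\rangle\le\mathcal E$.

(iii) In the expensive case, with probability at least $0.98$, there is a smooth function $\phi$ with $\|\phi\|_{C^2}\le B$ and $\langle F\phi-H(\nabla\phi)\rangle\ge\mathcal E+1/B$.

Both $J$ and $\phi$ are supported in the interior of $\mathcal C$.

*Proof.* Place a translate of $\mathcal C_0$ at distance $1$ from it in the direction $s$. Let $\widehat\Omega$ be the interior of the union of $\Omega$ and the translated copy of $\mathcal C_0\setminus\Omega$. The second copy ensures that the volume $|\widehat\Omega|=|\mathcal C_0|$ is deterministic. Let $\mathcal C$ be the smallest box containing the unit neighborhoods of both boxes. Then $|\mathcal C|\le C|\mathcal C_0|$, because $M\ge n$.

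For a large $A$ and a small $h$, define
$$\zeta(t)=\operatorname{dist}(t,h\mathbb Z),\qquad\mathbf n=\zeta'(t)\mathbb 1_{\widehat\Omega}\,\mathbf e,\qquad D=\min\{\zeta(t),\operatorname{dist}(\cdot,\widehat\Omega^c)/d\},$$
where distances are now Euclidean. Then $0\le D\le h$, and $\|\nabla D\|_*\le\mathbb 1_{\widehat\Omega}$ almost everywhere. Let $\eta$ be the product of $d$ copies of a fixed smooth even probability density, rescaled to have support in $[-h^2,h^2]$. Set
$$G=A\mathbf n+G_1,\qquad F=-\operatorname{div}(G*\eta).$$

The boundary of $\widehat\Omega$ is contained in polynomially many coordinate hyperplanes. Let $\mathcal X$ consist of the points of $\mathcal C$ within distance $dh$ of these hyperplanes, together with those whose height is within $2h^2$ of $(h/2)\mathbb Z$. Then $|\mathcal X|\le h|\mathcal C|\operatorname{poly}$, and outside $\mathcal X$ we have
$$\nabla D=\mathbf n=\mathbf n*\eta*\eta .$$
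We fix $A$ before $h$, and we write $O(h)$ for terms bounded in magnitude by $h|\mathcal C|\operatorname{poly}$. Put $\mathcal E^*=(A^p|\mathcal C_0|+Y^p)/p$.

*The cheap case.* The field $J_2=A\mathbf n+J_1$ has the same divergence as $G$. If $p>2$, its two summands are supported on essentially disjoint sets, and so $\int\|J_2\|^p/p\le\mathcal E^*$. If $p<2$, we apply (2) and (6) on $\widehat\Omega$ with $k=p$ and $a=A$. The linear term is negligible, because
$$\int\mathbf n\cdot J_1=\int\nabla D\cdot J_1+O(h)=\int DF_1+O(h)=O(h).$$
For either range of $p$, we conclude that
$$\int\|J_2\|^p/p\le\mathcal E^*+\tfrac12A^{-|p-2|}\int|J_1|^2+O(h).\tag{7}$$

*The expensive case.* The function $\phi_2=A^{p-1}D+\phi_1$ satisfies
$$\int G\cdot\nabla\phi_2\ge A^p|\mathcal C_0|+A\int\mathbf n\cdot\nabla\phi_1+2Y^p+O(h).$$
If $p<2$, then $\nabla\phi_1=0$ on $\widehat\Omega$. Hence the integral on the right vanishes, and $\int H(\nabla\phi_2)\le(A^p|\mathcal C_0|+Y^p)/q$. This includes $p=1$. If $p>2$, we apply (2) and (6) on $\widehat\Omega\setminus\mathcal X$ with $k=q$ and $a=A^{p-1}$, which gives
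$$\int H(\nabla\phi_2)\le\frac{A^p|\mathcal C_0|+Y^p}q+A\int\mathbf n\cdot\nabla\phi_1+\tfrac12A^{2-p}\int|\nabla\phi_1|^2+O(h).$$
For either range of $p$, subtraction yields
$$\int\big(G\cdot\nabla\phi_2-H(\nabla\phi_2)\big)\ge\mathcal E^*+Y^p-\tfrac12A^{-|p-2|}\int|\nabla\phi_1|^2+O(h).\tag{8}$$

*Smoothing.* Set $J=J_2*\eta$ and $\phi=\phi_2*\eta$. By convexity, convolution increases neither $\int\|J_2\|^p$ nor $\int H(\nabla\phi_2)$. Moreover,
$$\int F\phi=A\int(\mathbf n*\eta*\eta)\cdot\nabla\phi_2+\int F_1\,(\phi_2*\eta*\eta)=\int G\cdot\nabla\phi_2+O(h).$$
By Lemma 5.1, we can choose first $A$ and then $1/h$, both polynomial, so that the total error in (7), and in (8) after smoothing, is at most $Y^p/4$. Take $\mathcal E=(\mathcal E^*+Y^p/4)/|\mathcal C|$. The gap between the two cases is at least $Y^p/(2|\mathcal C|)\ge m^{-C}$. Partial derivatives of $\eta$ of order at most three have $L^1$-norm at most $Ch^{-6}$. Hence all the required bounds hold for a polynomial $B$.

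*Locality.* The function $F$ near a point is determined by $G$ on a cube of side $4h^2$, which we may assume to be smaller than $1/n$. This cube meets at most one of the two copies of $\mathcal C_0$. Within that copy, it meets at most one drain, one lane, and one $i$-th strip for each $i$.

We query the label of that drain's vertex and the at most $n$ corresponding slots. Whenever a slot contains exactly one arc, we query all slots of this arc to decide whether it is kept. These at most $n^2+n+1\le d^2$ queries determine $G$ on the cube. ∎

## 6. From Flows to Optimal Transport

Call a probability density $\mu$ *admissible* if there is a bounded set $U$ with $\mu(U)\ge1/2$ on whose open $m^{-2}$-neighborhood $\log\mu$ is smooth, with gradient and Hessian of norm at most $m$. The Gaussian density is admissible, with $U$ the ball of radius $\sqrt{2d}$.

For $\sigma<1/(m^2B)$, tile $\mathbb R^d$ by boxes $T=x_T+\sigma\mathcal C$, and retain those that meet $U$. Write $\mu_T=\min_T\mu$. For small $\delta>0$, define
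$$\nu(x)=\mu(x)+\delta\mu_TF\big((x-x_T)/\sigma\big)$$
on each retained box $T$, and set $\nu=\mu$ elsewhere. This is a probability density. Put $\tau=\delta\sigma$, and write couplings of $\mu$ and $\nu$ as $(x,x+\tau\Xi)$.

**Lemma 6.1 (Transport certificates).** One can choose $\sigma\ge m^{-C}$ and deterministic numbers $0<\mathcal E_0<\mathcal E_1\le\operatorname{poly}$, with $\mathcal E_1-\mathcal E_0\ge m^{-C}$, such that the following hold for all $\delta\le m^{-C}$.

(i) We have $\nu=(1+g)\mu$ with $g$ smooth and $\|g\|_{C^2}\le\delta\operatorname{poly}$.

(ii) On the event of Proposition 5.2(ii), some coupling satisfies $\mathbb E\|\Xi\|^p/p\le\mathcal E_0$ and $|\Xi|\le\operatorname{poly}$.

(iii) On the event of Proposition 5.2(iii), there is a function $\Phi$ with $\|\Phi\|_{C^2}\le\operatorname{poly}$ and
$$\tau^{-1}\!\int\Phi\,d(\nu-\mu)-\int H(\nabla\Phi)\,d\mu\ge\mathcal E_1 .$$

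*Proof.* On a retained box we have $\mu_T\le\mu\le e^{m\sigma B}\mu_T$. Hence $\omega=\sum_T\mu_T|T|$ lies in $[1/4,1]$. Set
$$\mathcal E_0=\omega\Big(\mathcal E+\frac1{4B}\Big),\qquad\mathcal E_1=\omega\Big(\mathcal E+\frac3{4B}\Big).$$

For (iii), let $\Phi(x)=\sigma\phi((x-x_T)/\sigma)$ on each retained box, and let $\Phi=0$ elsewhere. The expression to be bounded is at least $\omega\langle F\phi\rangle-e^{m\sigma B}\omega\langle H(\nabla\phi)\rangle$. Since $H(\nabla\phi)\le\operatorname{poly}$, this is at least $\mathcal E_1$ when $\sigma$ is a sufficiently small inverse polynomial. With $\sigma$ fixed, (i) follows by differentiation.

For (ii), apply (1) to the field that equals $\tau\mu_TJ((x-x_T)/\sigma)$ on each retained box. There $\mu_t\ge(1-\delta B)\mu_T$. For small $\delta$, the resulting coupling therefore satisfies $|\Xi|\le2B$ and
$$\mathbb E\|\Xi\|^p/p\le(1-\delta B)^{1-p}\omega\mathcal E\le\mathcal E_0 .\qquad∎$$

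We now have all the ingredients for the main theorem.

*Proof of the lower bound in Theorem 2.1.* Take $\mu=\gamma$. We first show that there is a constant $C_1$ such that, for every $\delta\le m^{-C_1}$, we have $\|g\|_{C^2}\le\delta m^{C_1}$ and
$$W_p(\mu,\nu)\le W^*\ \text{ in the cheap case},\qquad W_p(\mu,\nu)\ge W^*+\delta m^{-C_1}\ \text{ in the expensive case}.\tag{9}$$
Here $W^*$ is deterministic, and each inequality holds with probability at least $0.98$. Undoing the rescaling of the norm affects only $W^*$ and $C_1$.

By Lemma 6.1(iii) and Taylor expansion, in the expensive case every coupling satisfies
$$\mathbb E\big[\nabla\Phi(x)\cdot\Xi-H(\nabla\Phi(x))\big]\ge\mathcal E_1-\tau^a\operatorname{poly}\cdot\,\mathbb E|\Xi|^{1+a}\qquad(0<a\le1).\tag{10}$$

**Case I ($p\ne2$).** Set $W^*=\tau(p\mathcal E_0)^{1/p}$. The first inequality in (9) follows from Lemma 6.1(ii). If $p=1$, then $\|\nabla\Phi\|_*\le1$, and Lemma 6.1(iii) gives $W_1\ge\tau\mathcal E_1$ directly.

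If $p>1$, apply (10) to an optimal coupling with $a=\min\{1,p-1\}$. By Young's inequality, $X=(W_p/\tau)^p$ satisfies
$$X/p\ge\mathcal E_1-\tau^a(1+X)\operatorname{poly}.$$
For $\delta$ below an inverse polynomial, this forces $X/p\ge(\mathcal E_0+\mathcal E_1)/2$. Taking $p$-th roots proves (9). This argument applies to every admissible $\mu$.

**Case II ($p=2$ and $r\ne2$).** Carry out the construction with exponent $r$ in place of $p$, for the $\ell_r$-norm on the first $d-1$ coordinates. In the last coordinate, let the target be an independent translated Gaussian. Rescale the full norm by the factor used in the construction, and absorb that factor into the last coordinate $\tau\Xi_0$ of the displacement. Then
$$\frac{W_2^2}{2\tau^2}=\min\ \tfrac12\,\mathbb E\big(\|\Xi\|^r+|\Xi_0|^r\big)^{2/r}.$$
Choose the translation so that $\mathbb E\Xi_0=L$ under every coupling, where $L$ is a large polynomial.

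In the cheap case, combine the coupling of Lemma 6.1(ii) with $\Xi_0=L$. Taylor expansion bounds the minimum from above by
$$L^2/2+L^{2-r}\big(\mathcal E_0+L^{-r}\operatorname{poly}\big).$$

In the expensive case, apply Young's inequality with the dual vector $(L^{2-r}\nabla\Phi(x),L)$. Half of its squared dual norm is at most
$$L^2/2+L^{2-r}\big(H(\nabla\Phi(x))+L^{-r}\operatorname{poly}\big),$$
and for $r=1$ it equals $L^2/2$. By (10) with $a=1$, every coupling with $\mathbb E\|\Xi\|^2\le4L^2$ therefore has cost at least
$$L^2/2+L^{2-r}\big(\mathcal E_1-L^{-r}\operatorname{poly}-\tau L^2\operatorname{poly}\big).$$
All other couplings have cost above $2L^2$, which is larger still once $L^r\ge\mathcal E_1$. Choosing first $L$ and then the upper bound on $\delta$ gives (9).

A translated Gaussian has an unbounded density ratio with $\gamma$. We therefore multiply the shift of the last coordinate $x_d$ by $\chi(x_d/m)$, where $\chi:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. This changes $W_2$ by at most $2\tau Le^{-m^2/4}$, which is negligible in (9). The resulting target satisfies $\|g\|_{C^2}\le\delta\operatorname{poly}$.

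**Counting queries.** Choose
$$\delta=\varepsilon^{1-\beta/2},\qquad m=\lfloor\varepsilon^{-\beta/(4C_1)}\rfloor .$$
If $\varepsilon\le d^{-C}$ for a large constant $C=C(p,r,\beta)$, then $m$ meets our standing assumptions and $\delta\le m^{-C_1}$. Moreover, $\nu\in\mathcal G(d,\varepsilon^{1-\beta})$, and the gap in (9) is at least $\varepsilon^{1-\beta/4}>6\varepsilon$.

Consider an algorithm that succeeds with $Q$ queries. A sample from $\nu$ can be simulated by drawing $x\sim\gamma$ and accepting it with probability $(1+g(x))/2$. This uses two density evaluations on average. Apart from an event of probability $0.01$, the algorithm can thus be simulated with $200Q$ evaluations. By Proposition 5.2(i), these cost at most $200d^2Q$ graph queries.

Comparing the output with $W^*+3\varepsilon$ identifies either case with probability at least $2/3-0.03$. The laws of the transcripts are then at total variation distance greater than $1/4$. Let $d'\in\{d-1,d\}$ be the dimension used in the construction. Lemma 4.1 implies
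$$Q\ge\frac{m^{d'-2}}{2\cdot10^5\,d^2}\ge m^{d'/4}\ge\varepsilon^{-cd},$$
where the second inequality holds because $d'\ge3$ and $m$ is large. ∎

*Proof of Corollary 2.2.* Let $\mu$ be proportional to $1-|x|^2/(10d)$ on $[0,1]^d$. This density is admissible with $U=[m^{-2},1-m^{-2}]^d$. Apply Case I with the choices of $\delta$ and $m$ above and with $\beta=1/3$.

The eigenvalues of $\nabla^2\mu$ are at most $-1/(5d)$, while $|\nabla^2(\nu-\mu)|\le C\varepsilon^{2/3}$. Hence both densities are concave, and the sets
$$K=\{(x,t):x\in[0,1]^d,\ 0\le t\le\varepsilon\mu(x)\},\qquad K'=\{(x,t):x\in[0,1]^d,\ 0\le t\le\varepsilon\nu(x)\}$$
are convex bodies of the stated form. Their uniform measures have marginals $\mu$ and $\nu$, and their heights are at most $2\varepsilon$. Their Wasserstein distance thus differs from $W_p(\mu,\nu)$ by at most $2\varepsilon$. A membership query costs one evaluation of $\nu$, and the gap in (9) exceeds $6\varepsilon$. The same counting argument completes the proof. ∎

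*Proof of Corollary 2.3.* Under every coupling of $\gamma$ and $\nu$, the variable $\|x-x'\|^p$ has variance at most $(Cd)^{2p}$. Therefore $\varepsilon^{-C_2}$ independent runs, with $C_2$ depending only on $p$, estimate its mean to within $(\varepsilon/2)^p$ with probability $0.9$. The total variation errors add at most $0.1$ to the failure probability if $C\ge C_2+1$. Taking a $p$-th root estimates $W_p(\gamma,\nu)$ to within $\varepsilon$. By Theorem 2.1, one run needs at least $\varepsilon^{C_2-cd}$ queries, which is at least $\varepsilon^{-cd/2}$ for $d\ge2C_2/c$. ∎
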